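# A SHORT PROOF OF THE GLOBAL CONVERGENCE RATES OF B-SPLINE M-ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi and Li (1995) showed that a regression spline M-estimator of degree $m$ and its derivatives attain the $\mathcal L^2$ rates $n^{-(r-l)/(2r+1)}$, $0\le l\le m$, when the regression function has Hölder smoothness $r=m+\gamma>1/2$, $0<\gamma\le1$. The knots are deterministic and quasi-uniform, their number is of order $n^{1/(2r+1)}$, and the design density is bounded away from zero and infinity. The score function is monotone and Lipschitz, has mean zero and finite variance at the error, and has slope bounded below on an interval of positive error probability. A short, self-contained proof is given under the same conditions. Since the square of a spline is a piecewise polynomial, the noise term and the curvature term of the estimating equation lie together in one linear space, whose dimension is proportional to the number of knots. A single variance computation then controls both. No Gram matrix, stability bound for B-splines, symmetrization or exponential inequality is needed.

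*Key words and phrases:* B-spline function, M-estimator, nonparametric regression, optimal rate of convergence, piecewise polynomial.

## 1. Introduction

Regression splines can be made resistant to outlying responses by replacing the squared residual with a convex loss $\rho$ that grows more slowly. Consider the model

$$Y_i=g_0(T_i)+u_i,\qquad 1\le i\le n, \tag{1.1}$$

in which the pairs $(T_i,u_i)$ are i.i.d. copies of $(T,u)$, the variable $T$ takes values in $[0,1]$, and $u$ is independent of $T$. A spline M-estimator of $g_0$ minimizes $\sum_i\rho(Y_i-g(T_i))$ over a space of splines $g$. Under the conditions recalled in Section 3, Shi and Li (1995) proved that this estimator and its derivatives converge at the optimal global rates of Stone (1982).

Their argument is of the type used by Yohai and Maronna (1979) for linear models of growing dimension. The basis is normalized by the sample Gram matrix, and three remainder terms are bounded uniformly over a sphere. The normalization calls for a lower bound on the smallest eigenvalue of that matrix, which is obtained from dual functionals for B-splines and a uniform law of large numbers.

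Several other routes to such rates are available. Huang (2001) and Huang and Su (2021) combine concavity with two uniform estimates, one for the score and one for the empirical curvature. Kalogridis and Van Aelst (2021) compare a penalized M-estimator with a least squares fit to pseudo-observations, for a fixed design and a twice differentiable score. Van de Geer (2002, 2007, 2008) localizes a convex problem by shrinking the estimator toward its target. The localized empirical process is then bounded by entropy methods or by symmetrization and contraction; the last two tools also serve in the recent work of Kalogridis (2026) on kernel estimators. Each route thus needs either a separate analysis of the empirical quadratic form or an inequality from empirical process theory.

In this paper, we prove the theorem of Shi and Li, under its original conditions, with neither. We shrink the estimation error to a uniformly bounded spline $w$ and use $w$ as the test function in the estimating equation. Up to a bias term, each summand is then at most

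$$\Psi(u_i)\,w(T_i)-\eta(u_i)\,w(T_i)^2, \tag{1.2}$$

where $\Psi=\rho'$ and $\eta$ is a fixed bounded function with $E\eta(u)>0$. Although (1.2) is quadratic in $w$, it ranges within a fixed *linear* space of dimension at most $(3m+2)k_n$, where $m$ is the degree and $k_n$ is the number of knot intervals. On a linear space, sample means are compared with expectations by adding up the variances of an orthonormal basis. This is the only stochastic estimate in the proof.

The separate ingredients are known. The shrinking device is van de Geer's, applied here in the supremum norm. The use of the observations with small errors to supply curvature comes from Yohai and Maronna (1979) and Shi and Li (1995). Summing variances over a basis is the usual treatment of the score of a series estimator; see Newey (1997), who also bounds the Gram matrix by a second moment. Dimension counts for products of sieve functions occur in Dikkala et al. (2020, Appendix D). The passage to derivatives is standard (cf. Stone (1985)), and the spline approximation argument is that of de Boor (1978, Chapter XII). What we have not found in earlier work is the treatment of (1.2) as a single element of a space of dimension $O(k_n)$, which removes the separate curvature step.

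The estimator is defined in Section 2 and the theorem is stated in Section 3. Section 4 contains the whole proof, including the approximation results.

## 2. Definition of the Estimator

Fix an integer $m\ge0$ and write $k=k_n$. The knots $0=t_0<t_1<\cdots<t_k=1$ are nonrandom. They divide $[0,1]$ into the cells $[t_{j-1},t_j)$, the last of which is taken to be closed. The ratio of the longest cell to the shortest is assumed to be at most a constant $D_0$, so that the length of every cell $J$ satisfies

$$(D_0k)^{-1}\le |J|\le D_0k^{-1}. \tag{2.1}$$

Let $\Pi_d$ be the space of functions that are polynomials of degree at most $d$ on each cell. Its dimension is $(d+1)k$, and its members are differentiated cell by cell. The spline space $\mathcal S_m$ consists of the members of $\Pi_m$ with $m-1$ continuous derivatives on $[0,1]$, with $\mathcal S_0=\Pi_0$. It is spanned by the normalized B-splines $B_1,\ldots,B_{k+m}$. We need only that these are nonnegative, that they sum to one on $[0,1]$, and that each vanishes outside at most $m+1$ consecutive cells (de Boor (1978, Chapter IX)).

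Let $\rho$ be differentiable, with $\Psi=\rho'$. A regression spline M-estimator is any $\widehat g_n\in\mathcal S_m$ such that

$$\sum_{i=1}^n\Psi\big(Y_i-\widehat g_n(T_i)\big)\,w(T_i)=0\qquad\text{for all } w\in\mathcal S_m. \tag{2.2}$$

Taking $w=B_1,\ldots,B_{k+m}$ shows that (2.2) is the same as equation (2.2) of Shi and Li (1995). For convex $\rho$, its solutions are the minimizers of $\sum_i\rho(Y_i-g(T_i))$ over $\mathcal S_m$.

## 3. Asymptotic Theory

Let $0<\gamma\le1$, $M_0>0$ and $r=m+\gamma$. Denote by $\mathcal H$ the class of $m$ times differentiable functions $g$ on $[0,1]$ with

$$|g^{(m)}(t)-g^{(m)}(t')|\le M_0|t-t'|^\gamma,\qquad t,t'\in[0,1].$$

The conditions are those of Shi and Li (1995).

**Condition 1.** $T$ has a density $f$ with $0<b_1\le f\le b_2<\infty$ on $[0,1]$.

**Condition 2.** $g_0\in\mathcal H$, and $r>1/2$.

**Condition 3.** $\Psi$ is continuous and nondecreasing, $E\Psi(u)=0$ and $v_0=E\Psi^2(u)<\infty$.

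**Condition 4.** Put $D(s,t)=\{\Psi(s+t)-\Psi(s)\}/t$ for $t\ne0$. For some positive constants $c_1,c_2,c_3,d_1,d_2$,

$$\begin{aligned}
&q=\Pr(|u|\le c_1)>0,\\
&D(s,t)\ge d_1\quad\text{if } |s|\le c_1 \text{ and } 0<|t|\le c_2,\\
&D(s,t)\le d_2\quad\text{if } s\in R \text{ and } 0<|t|\le c_3.
\end{aligned}$$

**Remark 3.1.** By monotonicity, $D\ge0$ everywhere. Cutting an interval into pieces of length at most $c_3$ shows that $\Psi$ is Lipschitz on $R$ with constant $d_2$. Shi and Li also assign a value to $D(s,0)$, which will play no role.

Write $\|h\|^2=\int_0^1h^2f$ and $\|h\|_\infty=\sup_{[0,1]}|h|$, so that $\|h\|\le\|h\|_\infty$. The notation $a_n\sim b_n$ means that both $a_n/b_n$ and $b_n/a_n$ are bounded.

**Theorem 1** (Shi and Li (1995)). *Let the knots be as in Section 2, with $k_n\sim n^{1/(2r+1)}$, and let $\widehat g_n$ solve (2.2). Under Conditions 1–4,*

$$\|\widehat g_n^{(l)}-g_0^{(l)}\|=O_P\big(n^{-(r-l)/(2r+1)}\big),\qquad l=0,1,\ldots,m.$$

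**Remark 3.2.** The solution of (2.2) need not be unique. The proof bounds the errors of all solutions at once by the same random variable, so the choice of a solution is immaterial.

## 4. Proof of Theorem 1

The letters $C$ and $C_1$ denote constants that depend only on $m,\gamma,M_0,D_0$ and the constants in Conditions 1, 3 and 4. The value of $C$ may change from line to line. We first record three standard deterministic facts, which are proved at the end of the section. They do not require $r>1/2$.

**Lemma 4.1.** *Assume (2.1) and Condition 1, and let $g\in\mathcal H$.*

(i) *Every $p\in\Pi_m$ satisfies $\|p\|_\infty\le Ck^{1/2}\|p\|$ and $\|p^{(l)}\|\le Ck^l\|p\|$ for $0\le l\le m$.*

(ii) *There is a $p^*\in\Pi_m$ with $\|(g-p^*)^{(l)}\|_\infty\le Ck^{l-r}$ for $0\le l\le m$.*

(iii) *There is a $g^*\in\mathcal S_m$ with $\|g-g^*\|_\infty\le Ck^{-r}$.*

**Reduction of Theorem 1 to one inequality.** Choose $p^*$ and $g^*$ for $g=g_0$, and put $\delta=\|g_0-g^*\|_\infty\le Ck^{-r}$. Define

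$$h=\widehat g_n-g^*,\qquad \alpha=\min\{1,\ c_2/\|h\|_\infty\},\qquad w=\alpha h,$$

with $\alpha=1$ if $h=0$. Then $w\in\mathcal S_m$ and $\|w\|_\infty\le c_2$. Moreover, $w=h$ whenever $\|w\|_\infty<c_2$. We shall construct a random variable $Z\ge0$, not depending on the solution $\widehat g_n$, such that

$$\|w\|\le C(Z+k^{-r})\quad\text{a.s.},\qquad EZ^2\le(3m+2)k/n. \tag{4.1}$$

Granting (4.1), put $\Delta=Z+k^{-r}$. Lemma 4.1 (i) gives $\|w\|_\infty\le C_1k^{1/2}\Delta$. Hence, almost surely on the event $\Omega_n=\{C_1k^{1/2}\Delta<c_2\}$, we have $w=h$, and therefore

$$\|\widehat g_n-p^*\|\le\|h\|+\|g^*-g_0\|+\|g_0-p^*\|\le C\Delta.$$

Since $\widehat g_n-p^*\in\Pi_m$, Lemma 4.1 (i) and (ii) yield, on the same event,

$$\|\widehat g_n^{(l)}-g_0^{(l)}\|\le\|(\widehat g_n-p^*)^{(l)}\|+\|(p^*-g_0)^{(l)}\|\le Ck^l\Delta,\qquad 0\le l\le m. \tag{4.2}$$

The choice of $k$ makes $k/n\sim k^{-2r}$, so $E\Delta^2=O(k^{-2r})$. By Markov's inequality, $\Pr(\Omega_n^c)=O(k^{1-2r})$, which tends to zero because $r>1/2$. Also $k^l\Delta=O_P(k^{l-r})=O_P(n^{-(r-l)/(2r+1)})$. Thus Theorem 1 follows from (4.1).

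Let $P$ be the distribution of $(T,u)$ and $P_n$ the empirical distribution of $(T_i,u_i)$, $1\le i\le n$. We write $PF=\int F\,dP$, and similarly $P_nF$. If $F$ depends on the sample, it is held fixed in these integrals.

**Lemma 4.2.** *Let $\mathcal W$ be a nonrandom finite-dimensional linear space of functions $F$ with $PF^2<\infty$. There is a random variable $Z\ge0$ with $EZ^2\le(\dim\mathcal W)/n$ such that, almost surely,*

$$|P_nF-PF|\le Z\,(PF^2)^{1/2}\qquad\text{for all }F\in\mathcal W.$$

**Proof of (4.1).** Set $\kappa=d_1q/2$ and $\eta(s)=d_1I(|s|\le c_1)-\kappa$. Then $|\eta|\le d_1$ and $E\eta(u)=\kappa>0$.

Fix $i$, and abbreviate $x=w(T_i)$, $y=h(T_i)$ and $R_i=g_0(T_i)-g^*(T_i)$. Then $x=\alpha y$ lies between $0$ and $y$, $|x|\le c_2$, $|R_i|\le\delta$, and $Y_i-\widehat g_n(T_i)=u_i+R_i-y$. We have

$$\begin{aligned}
\Psi(u_i+R_i-y)\,x&\le\Psi(u_i+R_i-x)\,x\\
&\le\Psi(u_i-x)\,x+d_2\delta|x|\\
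&\le\Psi(u_i)\,x-d_1I(|u_i|\le c_1)\,x^2+d_2\delta|x|\\
&\le\Psi(u_i)\,x-\eta(u_i)\,x^2+(d_2\delta)^2/(4\kappa).
\end{aligned} \tag{4.3}$$

The first line holds because $\Psi$ is nondecreasing, and the second because it is Lipschitz. The third is trivial for $x=0$; otherwise it follows from $\Psi(u_i-x)=\Psi(u_i)-xD(u_i,-x)$ and the lower bounds on $D$. The fourth uses $d_2\delta|x|\le\kappa x^2+(d_2\delta)^2/(4\kappa)$.

By (2.2), the left sides of (4.3) sum to zero over $i$. Consequently,

$$0\le P_nF+\frac{(d_2\delta)^2}{4\kappa},\qquad\text{where } F(t,s)=\Psi(s)w(t)-\eta(s)w(t)^2. \tag{4.4}$$

Now $w\in\Pi_m$ and $w^2\in\Pi_{2m}$. So $F$ belongs to the nonrandom linear space

$$\mathcal W=\{\Psi(s)p_1(t)+\eta(s)p_2(t):\ p_1\in\Pi_m,\ p_2\in\Pi_{2m}\},$$

whose members are square integrable and whose dimension is at most $(3m+2)k$. Let $Z$ be given by Lemma 4.2 for this space. The independence of $T$ and $u$, Condition 3 and the bound $|w|\le c_2$ give

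$$PF=-\kappa\|w\|^2,\qquad (PF^2)^{1/2}\le v_0^{1/2}\|w\|+d_1\|w^2\|\le A\|w\|,$$

with $A=v_0^{1/2}+d_1c_2$. Hence $P_nF\le-\kappa\|w\|^2+AZ\|w\|$ almost surely, and (4.4) becomes

$$(\kappa\|w\|)^2\le AZ\,(\kappa\|w\|)+(d_2\delta/2)^2.$$

For nonnegative numbers, $z^2\le az+b^2$ implies $z\le a+b$. Therefore $\kappa\|w\|\le AZ+d_2\delta/2$, which proves (4.1). ∎

**Proof of Lemma 4.2.** Take a basis $\phi_1,\ldots,\phi_M$ of $\mathcal W$ with $P\phi_i\phi_j=0$ for $i\neq j$ and $P\phi_j^2\in\{0,1\}$. The $\phi_j$ with $P\phi_j^2=0$ vanish at all sample points almost surely, and may be discarded. Summing over the others, put $Z^2=\sum_j(P_n\phi_j-P\phi_j)^2$. Then $EZ^2=n^{-1}\sum_j\mathrm{Var}\,\phi_j(T,u)\le M/n$. For $F=\sum_ja_j\phi_j$ we have $PF^2=\sum_ja_j^2$, and the Schwarz inequality gives the assertion. ∎

**Proof of Lemma 4.1.** (i) The polynomials $Q$ of degree at most $m$ form a finite-dimensional space, so $\sup_{[0,1]}|Q^{(l)}|^2\le C\int_0^1Q^2$ for $0\le l\le m$. Rescaling to a cell $J$, and using (2.1) and $f\ge b_1$, we get

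$$\sup_J|p^{(l)}|^2\le C|J|^{-2l-1}\int_Jp^2\le Ck^{2l+1}\int_Jp^2f.$$

The case $l=0$ gives the first inequality. For the second, multiply by $\int_Jf\le b_2D_0/k$ and sum over the cells.

(ii) On each cell $J$, let $p^*$ be the Taylor polynomial of $g$ of degree $m$ at the left endpoint. Then $|(g-p^*)^{(m)}|\le M_0|J|^\gamma$ on $J$, and the lower derivatives of $g-p^*$ vanish at that endpoint. Repeated integration gives $|(g-p^*)^{(l)}|\le M_0|J|^{r-l}\le Ck^{l-r}$.

(iii) We use induction on $m$. For $m=0$, take $g^*=p^*$. For $m\ge1$, the induction hypothesis applied to $g'$ provides $\sigma\in\mathcal S_{m-1}$ with $\|g'-\sigma\|_\infty\le Ck^{1-r}$. The function $g_1(t)=\int_0^t\sigma$ lies in $\mathcal S_m$, and $e=g-g_1$ is Lipschitz with constant $Ck^{1-r}$. Choose $\tau_j\in[0,1]$ with $B_j(\tau_j)>0$, and set $g^*=g_1+\sum_je(\tau_j)B_j$. If $B_j(t)\ne0$, then $|t-\tau_j|\le(m+1)D_0/k$. Since the $B_j$ are nonnegative and sum to one,

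$$|g(t)-g^*(t)|\le\sum_j|e(t)-e(\tau_j)|\,B_j(t)\le Ck^{-r}.$$

This completes the proof of the lemma, and with it that of Theorem 1. ∎

**Remark 4.1.** The dimension count is essential. The squares of the members of an arbitrary $k$-dimensional space may span a space of dimension $k(k+1)/2$. Lemma 4.2 would then give only $Z=O_P(k/n^{1/2})$, in place of the required $O_P((k/n)^{1/2})$.

**Remark 4.2.** Neither (4.1) nor (4.2) uses any relation between $k$ and $n$. Put $\epsilon^2=k/n+k^{-2r}$, so that $E\Delta^2\le C\epsilon^2$. Under (2.1) and Conditions 1–4, Markov's inequality then gives a finite-sample form of the theorem. For all $n$, $k$ and $L>0$, outside an event of probability at most $C(L^{-2}+k\epsilon^2)$, every solution of (2.2) satisfies $\|\widehat g_n^{(l)}-g_0^{(l)}\|\le Lk^l\epsilon$ for $0\le l\le m$.
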